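# Limits on the Efficiency of Direct Methods for the Convex Minimax Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ M(x)=\max_{1\le i\le m}f_i(x),$$

where the $f_i$ are convex with $L$-Lipschitz gradients and a solution lies within distance $R$ of the starting point. For an accuracy $\varepsilon$, put $\kappa=LR^2/\varepsilon$. We call a method *direct* if it moves by exact searches on $M$ itself, or by trial steps kept only when $M$ does not increase, and if it sees the $f_i$ and their derivatives only at the points it accepts. The algorithm of Charalambous and Conn with exact line searches is an example.

For $m=1$, direct methods attain the accelerated count $O(\sqrt\kappa)$. We show that when $m$ and $n$ are at least of order $\kappa$, every deterministic direct method based on line searches needs order $\kappa$ steps in the worst case, however it chooses its directions. This bound is sharp. We also give a direct method that needs $O(\sqrt{m\kappa})$ searches on segments. Thus, for $n\ge m$, a deterministic direct method can succeed with $o(\kappa)$ line searches if and only if $m=o(\kappa)$. With exponentially many functions, the lower bound extends to randomized methods that search lines through the current point.

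## 1. Introduction.

We study the problem

$$\mathbf P\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ M(x)=\max_{i\in[m]}f_i(x),\qquad [m]=\{1,\dots,m\}.\tag{1.1}$$

Each $f_i$ is convex with an $L$-Lipschitz gradient, and $M$ has a minimizer $x^*$ with $\|x^*-x^0\|\le R$. We seek a point whose value is within $\varepsilon$ of $M^*=M(x^*)$, and we assume $\kappa=LR^2/\varepsilon\ge1$.

Charalambous and Conn [3] proposed to attack $\mathbf P$ without smoothing it. They compute a horizontal direction along a ridge of $M$, minimize $M$ in that direction, and sometimes try a vertical step toward the ridge, which is kept if it lowers $M$. They left the rate of convergence for later work. We ask how good a worst-case guarantee this design can give if the rules for both directions may be replaced by any others.

Three lines of earlier work bear on the question. The first gives $O(\kappa)$ steps for descent methods that linearize the $f_i$. Such methods go back to Osborne and Watson [17], and bounds can be found in Doikov and Nesterov [4].

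The second concerns acceleration. Nesterov's method [14, §2.3], [4] solves $\mathbf P$ in $O(\sqrt\kappa)$ steps for all $m$ and $n$. It evaluates gradients at extrapolated points where the objective may have increased, as does the monotone variant of Beck and Teboulle [2]. For a single smooth function, exact searches can take the place of extrapolation. This idea is due to Nemirovski; see Drori and Taylor [5] and Nesterov, Gasnikov, Guminov and Dvurechensky [15]. These papers are the closest to ours, and they suggest that line searches might also suffice for $\mathbf P$.

The third consists of negative results. Wolfe [19] showed that steepest descent with exact searches can fail on a nonsmooth convex function. Obstructions to acceleration are known for stationary coefficients [1], predetermined stepsizes [11] and certain prescribed search subspaces [8]. All of these restrict the directions. For arbitrary directions, with all the $\nabla f_i$ available, we know of no published lower bound beyond the classical order $\sqrt\kappa$ of [13].

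We raise this bound to order $\kappa$ for direct methods. The following example shows the mechanism.

*Example 1.* Let

$$f_i(t,z)=h_i(t)+z_i,\qquad z_1+\cdots+z_m=0.$$

For fixed $t$, the best $z$ makes all the functions equal to the *average* of the $h_i(t)$. Bending two of the $h_i$ upward therefore has little effect on the slope of the ridge. Yet two functions suffice to stop a line search. When $m$ is large, many searches can be stopped while the ridge continues to descend. This is a global relative of the effect described by Maratos [12].

Theorem 1 turns this idea into a lower bound for deterministic direct methods, including those that search sets of higher dimension. Theorem 2 gives upper bounds, among them a new $O(\sqrt{m\kappa})$ bound for line searches. Together they determine how many functions are needed to rule out any improvement on order $\kappa$. Theorem 3 treats randomized line search methods. We do not determine the exact complexity for every intermediate $m$; see §6.

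## 2. Notation.

A *direct method of search dimension $d$* knows $n,m,L,R,x^0$ and its number of steps. At each iterate $x^k$ it is given the values and all existing derivatives of all the $f_i$. From everything seen so far, it chooses

- a nonempty closed convex set $S_k\subseteq\mathbb R^n$ of dimension at most $d$, and
- a threshold $c_k\le M(x^k)$.

It is then shown the set

$$A_k=\{x\in\operatorname*{argmin}_{S_k}M\mid M(x)\le c_k\}.\tag{2.1}$$

It takes $x^{k+1}\in A_k$ if this set is nonempty, and $x^{k+1}=x^k$ otherwise. This counts as one step, and all other computation is free. Unless stated otherwise, $c_k=M(x^k)$.

The case $d=1$ includes exact searches on segments, rays and lines, which need not contain $x^k$. It also includes trial steps, for which $S_k$ is a point. Hence it covers the algorithm of [3] with the exact search assumed in its analysis. It also covers Armijo backtracking, with each trial counted as a step. It does not cover the use of values or derivatives at rejected points, as occurs in the practical cubic search of [3].

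After translation and scaling we may take $x^0=0$, $L=R=1$ and $\varepsilon=1/\kappa$, and we do so in all constructions and proofs. Let $N_d(n,m,\kappa)$ be the least $N\ge1$ for which some deterministic direct method of search dimension $d$ guarantees $M(x^N)-M^*\le\varepsilon$. Write $Q$ for the closed unit ball, and put

$$\Delta_k=M(x^k)-M^*,\qquad \ell_i(v;x)=f_i(x)+\langle\nabla f_i(x),v-x\rangle,\qquad \ell=\max_i\ell_i .$$

Then

$$\ell(v;x)\le M(v)\le \ell(v;x)+\tfrac12\|v-x\|^2.\tag{2.2}$$

Let $\bar v$ minimize $\ell(\cdot\,;0)$ on $Q$, with value $\mu$. By (2.2),

$$\mu\le M^*\le M(\bar v)\le\mu+\tfrac12.\tag{2.3}$$

We use two standard facts [14]. First, if $f$ is convex with a $W$-Lipschitz gradient, then

$$f(x)\ge f(x')+\langle\nabla f(x'),x-x'\rangle+\frac1{2W}\|\nabla f(x)-\nabla f(x')\|^2.\tag{2.4}$$

Second, if $x'$ minimizes $M$ on a convex set $S$, then some convex combination $g=\sum\lambda_i\nabla f_i(x')$ of the active gradients satisfies

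$$\langle g,v-x'\rangle\ge0\qquad(v\in S).\tag{2.5}$$

Finally, fix a $C^\infty$ probability density $\omega\le2$ that is positive on $(0,1)$, zero elsewhere, and symmetric about $\frac12$. The *ramp of width $\delta$* is the function $\rho$ that vanishes for $t\le0$ and has $\rho''(t)=\omega(t/\delta)/\delta$. It is nondecreasing and satisfies

$$0\le\rho(t)\le t_+,\qquad 0\le\rho''\le2/\delta,\qquad \rho(t)=t-\delta/2\quad(t\ge\delta).\tag{2.6}$$

## 3. The algorithms.

The first algorithm builds a hard problem for a given deterministic direct method.

**THE RESISTING ALGORITHM.** Let $r=d+1$ and $\nu=\min(m,n)\ge8r$, and let $N\ge1$ be the number of steps. Identify $\mathbb R^n$ isometrically with the space of points

$$x=(t,z,y),\qquad t\in\mathbb R,\quad z\in Z=\Big\{z\in\mathbb R^\nu\ \Big|\ \sum z_i=0\Big\},\quad y\in\mathbb R^{n-\nu}.$$

*Step 0.* Set

$$B=e^{6rN/\nu},\qquad \delta=\frac1{24NB},\qquad s_0=\frac\delta8,\qquad s_k=s_0\Big(1-\frac{4r}\nu\Big)^k .$$

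Set $T_0=\delta$ and $h_i^0(t)=-s_0t$. At stage $k$ the functions are

$$f_i^k(x)=h_i^k(t)+\sqrt r\,z_i+2s_0\rho(t-\tfrac12)+\tfrac12\|y\|^2,\qquad i\in[\nu],\tag{3.1}$$

and $f_i^k=f_1^k-1$ for $i>\nu$. Their maximum is $M_k$. Give the method the data of $f^0$ at $x^0=0$, and perform Steps 1–4 for $k=0,\dots,N-1$.

*Step 1. Examine the proposed search.* Given $S_k$ and $c_k$, let $\hat x$ minimize $M_k(x)+2s_k(t-T_k)_+$ on $S_k$, with value $V$. Put

$$\tau_k=\begin{cases}T_k,&V>c_k,\\ \max\{T_k,t(\hat x)\},&V\le c_k.\end{cases}$$

*Step 2. Select the functions.* Choose $I\subseteq[\nu]$ with $|I|=r$ such that

$$\max_{i\in I}f_i^k(x)+2s_k(t-T_k)_+\ge V\qquad(x\in S_k).\tag{3.2}$$

*Step 3. Bend them.* Put $h_i^{k+1}(t)=h_i^k(t)+4s_k\rho(t-\tau_k)$ for $i\in I$, and leave the other $h_i$ unchanged. Put $T_{k+1}=\tau_k+2\delta$.

*Step 4. Answer.* Compute $A_k$ and the data at $x^{k+1}$ from the functions $f_i^{k+1}$.

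The second algorithm is a direct method with $d=1$.

**THE BARRIER ALGORITHM.**

*Step 0.* Search the segment $[0,\bar v]$. Set $\underline M=\mu$ and $\Gamma=\frac12$.

*Step 1. Choose a level.* If $\Gamma\le\varepsilon$, stop. Otherwise set

$$\gamma=\frac\Gamma4,\quad c=\underline M+2\gamma,\quad K=\Big\lceil100\sqrt{m/\gamma}\Big\rceil,\quad a=\frac{32}K,\quad \eta=\frac{16}K,\quad\beta=\frac1{64m}.$$

Let $b(q)=\log(1+\eta/q)$ for $q>0$, and $b(q)=+\infty$ otherwise. Number the iterates of this round from zero, put $u^0=0$, and perform Steps 2–3 for $k=0,\dots,K-1$.

*Step 2. Determine the direction.* Let $v^k$ minimize

$$P_k(v)=\sum_{i=1}^m b\big(c-\ell_i(v;x^k)\big)+\frac1{2a}\|v-u^k\|^2$$

on $Q$. If $P_k\equiv+\infty$ on $Q$, go to Step 4. Otherwise put

$$q_i=c-\ell_i(v^k;x^k),\qquad w_i=-b'(q_i)=\frac{\eta}{q_i(q_i+\eta)},\qquad W_k=\sum_iw_i .$$

*Step 3. Line search.* Put $\theta_k=\min\{4/K,\ 1/(4aW_k)\}$. Let $x^{k+1}$ minimize $M$ on $[x^k,\,x^k+\theta_k(v^k-x^k)]$, and put $u^{k+1}=u^k+\beta(v^k-u^k)$.

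*Step 4. Update the bounds.* If the current value of $M$ exceeds $c+\gamma$, increase $\underline M$ by $\gamma$. In either case replace $\Gamma$ by $3\Gamma/4$ and return to Step 1.

*Remarks.* (i) The resisting algorithm is well defined. The minima exist because $M_k\ge M_0$ and $M_0$ is coercive. The convex sets

$$\{x\in S_k\mid f_i^k(x)+2s_k(t-T_k)_+<V\},\qquad i\in[\nu],$$

have empty intersection and lie in an affine space of dimension at most $d$. By Helly's theorem, some $d+1$ of them have empty intersection. This is (3.2).

(ii) Building the problem in response to the method is the resisting oracle technique of [13]. The difficulty here is that a method can remain above the ridge and later use its excess height to take a long step. Proposition 2 controls this.

(iii) The barrier algorithm borrows from Huard's method of centres [7] and from level methods [9]. Its analysis rests on the fact that a search which ends early contributes a fixed increase to the minimum of $P_k$. It uses only values and gradients, and its iterates stay in $Q$.

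## 4. Theoretical results.

Propositions 1–3 concern the resisting algorithm.

**PROPOSITION 1.** *We have $t(x^k)<T_k$ for $0\le k\le N$, and*

$$M_{k+1}(x^{k+1})\le M_k(x^k)-2s_k(\tau_k-T_k)\qquad(k<N).\tag{4.1}$$

*Moreover, all the answers given are correct for the final functions $f_i^N$.*

*Proof.* Assume $t(x^k)<T_k$, which holds for $k=0$. Then $M_{k+1}(x^k)=M_k(x^k)$. For $t>\tau_k+\delta$, (2.6) gives $4\rho(t-\tau_k)>2(t-\tau_k)$. Hence, by (3.2),

$$M_{k+1}(x)>V-2s_k(\tau_k-T_k)\qquad(x\in S_k,\ t(x)>\tau_k+\delta).\tag{4.2}$$

If $V>c_k$, the right side of (4.2) is $V$, so no such $x$ belongs to $A_k$. In this case (4.1) says only that the value does not increase.

If $V\le c_k$, the right side of (4.2) equals $M_k(\hat x)$. This also equals $M_{k+1}(\hat x)$, since $t(\hat x)\le\tau_k$. Again no such $x$ belongs to $A_k$. Furthermore $M_{k+1}(\hat x)\le c_k-2s_k(\tau_k-T_k)$, so $A_k$ is nonempty and (4.1) holds.

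In both cases $A_k$ and $x^{k+1}$ lie in the open half-space $t<T_{k+1}$. On this half-space $f_i^N=f_i^{k+1}$, while $M_N\ge M_{k+1}$ everywhere. Replacing $f^{k+1}$ by $f^N$ therefore changes neither $A_k$ nor the data at $x^{k+1}$. The data at $x^0$ are likewise unchanged. ∎

Let $\phi_k=\nu^{-1}\sum_{i\le\nu}h_i^k$. This function is convex, and on $[T_k,\infty)$ it is affine with slope $-s_k$. It is therefore decreasing on $\mathbb R$. Averaging (3.1) gives $M_k(x)\ge\phi_k(t)$. Since $1-u\ge e^{-3u/2}$ on $[0,\frac12]$, we also have $s_N\ge s_0/B$.

**PROPOSITION 2.** $T_N\le\frac14$.

*Proof.* Put $\sigma_k=M_k(x^k)-\phi_k(T_k)$. Then $\sigma_0=s_0\delta$, and $\sigma_k\ge0$ because $t(x^k)<T_k$. Now

$$\phi_{k+1}(T_{k+1})\ge\phi_k(T_{k+1})=\phi_k(T_k)-s_k(\tau_k-T_k+2\delta).$$

Together with (4.1), this gives

$$\sigma_{k+1}\le\sigma_k-s_k(\tau_k-T_k)+2s_k\delta .$$

Summing, we obtain $s_N\sum_k(\tau_k-T_k)\le(2N+1)s_0\delta$. Therefore

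$$T_N=(2N+1)\delta+\sum_k(\tau_k-T_k)\le(2N+1)(1+B)\delta\le6NB\delta=\tfrac14 .\qquad∎$$

**PROPOSITION 3.** *The $f_i^N$ are convex and $C^\infty$, with $1$-Lipschitz gradients. Their maximum has a unique minimizer $x^*$, and $\|x^*\|<1$. The active gradients at $x^*$ are affinely independent and their multipliers are positive. Finally,*

$$M_N(x^N)-M_N(x^*)\ge s_0/(4B).$$

*Proof.* By Proposition 2, the intervals $[\tau_k,\tau_k+\delta]$ and $[\frac12,\frac12+\delta]$ are disjoint. Thus $0\le\partial^2f_i^N/\partial t^2\le8s_0/\delta=1$, which proves the first assertion.

For fixed $t$, the minimum of $M_N$ is

$$\Phi(t)=\phi_N(t)+2s_0\rho(t-\tfrac12).$$

It is attained only at $y=0$ and $\sqrt r\,z_i=\phi_N(t)-h_i^N(t)$. The function $\Phi$ is convex, and $\Phi'(t)=-s_N+2s_0\rho'(t-\frac12)$ for $t\ge\frac14$. So $\Phi$ has a unique minimizer $t^*$, which lies in $(\frac12,\frac12+\delta)$.

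The vector $-\sqrt r\,z^*$ is the orthogonal projection on $Z$ of $(h_i^N(t^*)+s_0t^*)_{i\le\nu}$. The latter is a sum of $N$ vectors, each with $r$ nonzero entries of size at most $4s_0$. Hence $\|z^*\|\le4Ns_0\le\frac1{24}$, and $\|x^*\|<1$.

The active functions are those with $i\le\nu$. Their gradients have average zero, and their $Z$-components are the vertices of a regular simplex. Lastly,

$$M_N(x^N)-M_N(x^*)\ge\phi_N(\tfrac14)-\Phi(\tfrac12)=s_N/4\ge s_0/(4B).\qquad∎$$

Propositions 4–6 concern one round of the barrier algorithm, under the assumption

$$M^*\le c-\gamma.\tag{4.3}$$

Then $\ell_i(x^*;x)\le c-\gamma$ for every $x$. So $P_k^*=\min_QP_k$ is finite for $0\le k\le K$. Within a step we omit the index $k$ and write $x',u'$ for $x^{k+1},u^{k+1}$. With $g=\sum w_i\nabla f_i(x)$, the optimality of $v$ gives

$$\langle g+(v-u)/a,\ \tilde v-v\rangle\ge0\qquad(\tilde v\in Q).\tag{4.4}$$

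**PROPOSITION 4.** *Under (4.3),*

$$\|u^K-x^*\|^2+\beta\sum_{k<K}\|v^k-u^k\|^2+\frac\gamma{mK}\sum_{k<K}W_k\le2.$$

*Proof.* Take $\tilde v=x^*$ in (4.4). Since $w_iq_i\le1$,

$$\frac1a\langle v-u,x^*-v\rangle\ge\sum_iw_i\big(\ell_i(v;x)-\ell_i(x^*;x)\big)\ge\sum_iw_i(\gamma-q_i)\ge\gamma W-m.$$

Consequently

$$\begin{aligned}\|u'-x^*\|^2&=\|u-x^*\|^2-(2\beta-\beta^2)\|v-u\|^2-2\beta\langle v-u,x^*-v\rangle\\&\le\|u-x^*\|^2-\beta\|v-u\|^2-2a\beta(\gamma W-m).\end{aligned}$$

Sum over $k$, using $2a\beta=1/(mK)$ and $\|u^0-x^*\|\le1$. ∎

Call a step *blocked* if $\ell(v;x')>c$.

**PROPOSITION 5.** *Under (4.3), at most $5K/8$ steps are blocked.*

*Proof.* Write $x'=x+\tau(v-x)$ with $0\le\tau\le\theta\le\frac12$. Put $e_i=\ell_i(v;x')-\ell_i(v;x)$. Then

$$e_i=\big[f_i(x')-\ell_i(x';x)\big]+(1-\tau)\langle\nabla f_i(x')-\nabla f_i(x),v-x\rangle .\tag{4.5}$$

Both terms are nonnegative, and

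$$e_i\le\big(\tfrac12\tau^2+\tau(1-\tau)\big)\|v-x\|^2\le4\tau\le\eta.$$

Let $g'=\sum w_i\nabla f_i(x')$. Apply (2.4) to $\sum w_if_i$ in both orders and add. With $aW\tau\le\frac14$ and (4.5), this gives

$$a\|g'-g\|^2\le aW\tau\langle g'-g,v-x\rangle\le\tfrac12\sum_iw_ie_i.\tag{4.6}$$

For $\tilde v\in Q$, the convexity of $b$ gives

$$\sum_ib\big(c-\ell_i(\tilde v;x')\big)\ge\sum_ib(q_i)+\sum_iw_ie_i+\langle g',\tilde v-v\rangle .$$

Add $\|\tilde v-u'\|^2/(2a)$, expand it using $v-u'=(1-\beta)(v-u)$, and apply (4.4). We obtain

$$\begin{aligned}P_{k+1}(\tilde v)\ge{}&P_k^*+\sum_iw_ie_i-\frac{2\beta-\beta^2}{2a}\|v-u\|^2\\&+\Big\langle g'-g-\frac\beta a(v-u),\ \tilde v-v\Big\rangle+\frac1{2a}\|\tilde v-v\|^2 .\end{aligned}$$

The second line is at least $-a\|g'-g\|^2-\beta^2\|v-u\|^2/a$. By (4.6),

$$P_{k+1}^*\ge P_k^*+\frac12\sum_iw_ie_i-\frac{3\beta}{2a}\|v-u\|^2 .\tag{4.7}$$

In a blocked step some $i$ has $q_i<e_i\le\eta$, and so $w_ie_i\ge\eta/(q_i+\eta)\ge\frac12$. Also $P_0^*\ge0$, and Proposition 4 gives $P_K^*\le P_K(x^*)\le m\eta/\gamma+1/a$. Summing (4.7) and using Proposition 4 again, we find that the number of blocked steps is at most

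$$4\Big(\frac{m\eta}\gamma+\frac4a\Big)=\frac{64m}{K\gamma}+\frac K2\le\frac{5K}8.\qquad∎$$

**PROPOSITION 6.** *If (4.3) holds and the round starts with $M\le c+2\gamma$, then it ends with $M\le c+\gamma$.*

*Proof.* Suppose not. Then $M>c$ at every iterate of the round. In an unblocked step, the directional derivative of $M$ at $x'$ along $v-x'$ is at most $\ell(v;x')-M(x')<0$. So $x'$ is the far end of the segment searched, and

$$M(x')=\ell(x';x')\le(1-\theta)\ell(x;x')+\theta\ell(v;x')\le(1-\theta)M(x)+\theta c.$$

By Proposition 4, at most $K/8$ steps have $W_k>16m/\gamma$. The other steps have $1/(4aW_k)\ge K\gamma/(2048m)\ge4/K$. By Proposition 5, at least $K/4$ steps are therefore unblocked with $\theta_k=4/K$. Since $M$ never increases,

$$M(x^K)-c\le2\gamma(1-4/K)^{K/4}<\gamma,$$

a contradiction. ∎

The next proposition shows that two known schemes can be run as direct methods. They are the conditional gradient scheme (see [4]) and the centre of gravity scheme of Levin [10] and Newman [16].

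**PROPOSITION 7.** *With $d=1$ and $N\ge1$, there is a direct method that guarantees $\Delta_N\le8/(N+2)$, and one that guarantees $\Delta_N\le\frac32e^{-N/(3n)}$.*

*Proof.* For the first, let $v^k$ minimize $\ell(\cdot\,;x^k)$ on $Q$ and search $[x^k,v^k]$. By (2.2), $\Delta_{k+1}\le(1-\theta)\Delta_k+2\theta^2$ for all $\theta\in[0,1]$. Take $\theta=2/(k+2)$ and use induction.

For the second, let $C_0=\{v\in Q\mid\ell(v;0)\le\mu+1\}$. By (2.2) and (2.3), this convex body contains $x^*$, and $M\le M^*+\frac32$ on it. Let $v^k$ be the centroid of $C_k$. Search $[x^k,v^k]$ and take $g$ from (2.5). If $g=0$, then $x^{k+1}$ is optimal. Otherwise put

$$C_{k+1}=\{v\in C_k\mid\langle g,v-v^k\rangle\le0\}.$$

Every discarded point $v$ has $\langle g,v-x^{k+1}\rangle>0$, and so $M(v)>M(x^{k+1})$.

A half-space bounded by a hyperplane through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume [6]. Since $1-1/e<e^{-1/3}$, some point of $x^*+e^{-N/(3n)}(C_0-x^*)$ is discarded within $N$ steps. By convexity its value is at most $M^*+\frac32e^{-N/(3n)}$. ∎

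Searches of dimension $m$ restore full acceleration. The proof extends the argument for $m=1$ (compare [5], [15]), using the previous gradient as a prediction in the manner of [18].

**PROPOSITION 8.** *With $d=m$, there is a direct method that guarantees $\Delta_N\le5/N^2$ for $N\ge1$.*

*Proof.* First search $[0,\bar v]$, so that $\Delta_1\le\frac12$. Put $u^1=0$ and $a_k=k/3$. For $k\ge1$, search the convex hull of $x^k$ and the $m$ points $u^k-a_k\nabla f_i(x^k)$. Take $\lambda$ and $g$ from (2.5), and put

$$\bar g=\sum\lambda_i\nabla f_i(x^k),\qquad u^{k+1}=u^k-a_kg.$$

Apply (2.4) to $\sum\lambda_if_i$ and use (2.5) with $v=x^k$. This gives $\frac12\|g-\bar g\|^2\le\Delta_k-\Delta_{k+1}$. Convexity and (2.5) with $v=u^k-a_k\bar g$ give

$$a_k\Delta_{k+1}\le a_k\langle g,u^k-a_k\bar g-x^*\rangle\le\tfrac12\|u^k-x^*\|^2-\tfrac12\|u^{k+1}-x^*\|^2+\tfrac12a_k^2\|g-\bar g\|^2 .$$

Since $a_{k+1}^2\le a_k^2+a_k$, the quantity $a_k^2\Delta_k+\frac12\|u^k-x^*\|^2$ is nonincreasing. At $k=1$ it is at most $\frac59$. ∎

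We can now state the main results.

**THEOREM 1.** *Let $\nu=\min(m,n)\ge8(d+1)$ and $N\ge1$. For every deterministic direct method of search dimension $d$ there is a problem $\mathbf P$ on which*

$$M(x^N)-M^*\ge\frac{LR^2}{768\,N}\exp\Big(-\frac{12(d+1)N}{\nu}\Big).\tag{4.8}$$

*The functions are $C^\infty$, the solution is unique, the active gradients there are affinely independent, and strict complementarity holds. Consequently*

$$N_d(n,m,\kappa)\ge\frac{\nu}{13(d+1)}\log\Big(1+\frac{(d+1)\kappa}{768\,\nu}\Big).\tag{4.9}$$

*Proof.* Since $s_0/(4B)=1/(768NB^2)$, Propositions 1 and 3 give (4.8) and the stated properties. Suppose that $N$ steps guarantee accuracy $\varepsilon$, and put $u=rN/\nu$. Then (4.8) gives $ue^{12u}\ge r\kappa/(768\nu)$. As $e^{13u}\ge1+ue^{12u}$, (4.9) follows. ∎

**THEOREM 2.** *For all $n,m\ge1$ and $\kappa\ge1$,*

$$N_1(n,m,\kappa)\le1+\min\big\{8\kappa,\ 3n\log(2\kappa),\ 1600\sqrt{m\kappa}\big\},\qquad N_m(n,m,\kappa)\le1+\sqrt{5\kappa}.$$

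*Proof.* By Propositions 7 and 8, only the term $1600\sqrt{m\kappa}$ remains. We claim that the barrier algorithm maintains

$$\underline M\le M^*\le M(x)\le\underline M+\Gamma$$

at the current point $x$. Initially this is (2.3). If a round ends with $M(x)\le c+\gamma=\underline M+3\Gamma/4$, the inequalities persist. Otherwise Proposition 6 shows that $M^*>c-\gamma=\underline M+\gamma$, and again they persist.

A round takes at most $201\sqrt{m/\Gamma}$ steps and is run only when $\Gamma>\varepsilon$. The total after Step 0 is thus at most $201\sqrt{m\kappa}/(1-\sqrt3/2)\le1600\sqrt{m\kappa}$. ∎

**COROLLARY 2.1.**

(a) *If $d\ge1$ and $\min(m,n)\ge(d+1)\max(8,\kappa)$, then $\kappa/20000\le N_d\le9\kappa$.*

(b) *Fix $0<\vartheta<1$. If $m\ge n$ and $16\le n\le\kappa^{1-\vartheta}$, then $N_1=\Theta(n\log\kappa)$, with constants depending only on $\vartheta$.*

(c) *Let $\kappa\to\infty$, with $n\ge m$ depending on $\kappa$. Then $N_1=o(\kappa)$ if and only if $m=o(\kappa)$.*

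*Proof.* The upper bounds come from Theorem 2 and the lower bounds from (4.9). For (a), use $\log(1+u)\ge u/2$ on $[0,1]$. For (b), use $\log(1+\kappa^\vartheta/384)\ge(\vartheta/384)\log\kappa$, which follows from concavity. For (c), note that the right side of (4.9) increases with $\nu$. It is therefore at least a constant multiple of $\kappa$ along any subsequence on which $m/\kappa$ is bounded away from zero. ∎

## 5. Further examples.

### 5.1. An example for randomized methods.

The resisting algorithm must see a search before choosing which functions to bend. With more functions, this choice can be made at random in advance. Call a direct method a *pure line search method* if $d=1$, $x^k\in S_k$ and $c_k=M(x^k)$ at every step.

**THEOREM 3.** *Let $N\ge1$, $n=2^{25}N^3$ and $m=n^{64N+1}$. For every randomized pure line search method there is a problem $\mathbf P$ on which*

$$\mathbb E\,[M(x^N)-M^*]\ge\frac{LR^2}{6400\,N}.$$

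*Proof.* It suffices to give one distribution of problems on which every deterministic method of this kind has at least this mean error.

*The problem.* Put

$$K=64N,\qquad\delta=1/K,\qquad s=\delta/25,\qquad\alpha=1/(32NK),$$

so that $n=256K/\alpha$. Write $x=(t,z)$ with $z\in\mathbb R^n$ and $\sum z_i=0$. Put $\xi=4ns\,z$ and $\zeta=\max_i\xi_i\ge0$. Let $J_1,\dots,J_K$ be independent and uniform on $[n]$, let $\psi_j(t)=8s\rho(t-j\delta)$, and define

$$M(x)=-st+4s\rho(t-\tfrac12)+\frac s{32}\|x\|^2+\zeta+\sum_{j=1}^K\max_{i\in[n]}\big\{\alpha\xi_i+\mathbf 1_{\{i=J_j\}}\psi_j(t)\big\}.\tag{5.1}$$

Choosing one index in each of the $K+1$ maxima expresses $M$ as a maximum of $m$ strongly convex functions. Their Hessians have norm at most $16s/\delta+8s/\delta+s/16\le1$.

We have $M(0)=0$, and all terms of (5.1) after the first are nonnegative. Hence $M(x)\le0$ implies $0\le t\le\frac34$ and $\zeta\le s$. The last inequality gives $\|\xi\|_1\le2ns$, so $\|z\|\le\frac12$. In particular $x^*\in Q$.

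Let $\mathcal J=\{J_1,\dots,J_K\}$, and consider the point with

$$t=\tfrac12,\qquad \xi_i=\frac{4s}\alpha\Big(\frac{|\mathcal J|}n-\mathbf 1_{\{i\in\mathcal J\}}\Big).$$

Here $\zeta\le s/64$ and $\|x\|\le1$. Since $\psi_j(\frac12)\le4s$, each term of the sum in (5.1) equals $\alpha\zeta$. Thus

$$M^*\le-\frac s2+\frac s{32}+(1+K\alpha)\frac s{64}\le-\frac{7s}{16}.\tag{5.2}$$

*What the method knows.* Put $T_k=\max_{l\le k}t(x^l)\le\frac34$ and $j_k=\lfloor T_k/\delta\rfloor$. Changing the $J_j$ with $j>j_k$ leaves every component unchanged on the open half-space $t<(j_k+1)\delta$, which contains $x^0,\dots,x^k$. A local minimizer of $M$ on a convex set is its unique global minimizer there. By induction, such a change therefore leaves $x^0,\dots,x^k$ and $S_k$ unchanged. Conditionally on $j_k,J_1,\dots,J_{j_k}$, the set $S_k$ is thus fixed and the remaining $J_j$ are uniform.

*One step.* Let $\Psi=\sum_{j>j_k}\psi_j$. Let $\tilde M$ be the convex function obtained from (5.1) by replacing each term with $j>j_k$ by $\alpha\zeta$. Then $\tilde M(x^k)=M(x^k)$, and

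$$\tilde M+\Psi-\alpha\sum_{j>j_k}(\zeta-\xi_{J_j})\le M\le\tilde M+\Psi.\tag{5.3}$$

As $x$ ranges over $S_k\cap\{\zeta\le s\}$, the vector $\xi$ ranges over a bounded segment, possibly a point. Its endpoints $\xi',\xi''$ have mean zero and entries at most $s$. On this set, the term subtracted in (5.3) is at most

$$E_k=\alpha\sum_{j>j_k}\big(2s-\xi'_{J_j}-\xi''_{J_j}\big)\ge0.$$

The preceding paragraph gives $\mathbb E\,E_k\le2K\alpha s=s/(16N)$.

Put $D=T_{k+1}-T_k$. We claim that

$$M(x^k)-M(x^{k+1})\ge2sD-8s\delta-E_k.\tag{5.4}$$

This is clear if $D=0$. Otherwise $t(x^{k+1})=T_k+D$. The midpoint of $[x^k,x^{k+1}]$ lies in $S_k$, so its value is at least $M(x^{k+1})$. Its $t$-coordinate is at most $T_k+D/2$. From (5.3) and the convexity of $\tilde M$,

$$M(x^k)-M(x^{k+1})\ge\Psi(T_k+D)-2\Psi(T_k+D/2)-E_k.$$

Each $j>j_k$ contributes a nonnegative amount to this difference, because $\psi_j$ is convex and $\psi_j(T_k)=0$. If $1\le j-j_k\le D/(2\delta)-1$, then $(j+1)\delta\le T_k+D/2$. Such a $j$ is at most $K$, and by (2.6) it contributes

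$$8s(j\delta+\delta/2-T_k)\ge4s\delta.$$

There are at least $D/(2\delta)-2$ such indices, which proves (5.4).

*Summation.* From (5.1) and (5.4),

$$sT_N\ge-M(x^N)\ge2sT_N-8Ns\delta-\sum_{k<N}E_k.$$

Hence $\mathbb E\,T_N\le\frac18+\frac1{16}$, and $\mathbb E\,M(x^N)\ge-3s/16$. By (5.2), the mean error is at least $s/4=1/(6400N)$. ∎

### 5.2. An example with higher smoothness.

Suppose that, for some $p\ge2$, the $p$th derivatives are required to be $1$-Lipschitz in place of the gradients. Run the resisting algorithm with

$$s_0=\frac{\delta^p}{4\|\omega^{(p-1)}\|_\infty}\le\frac\delta4.$$

The derivatives of order $p+1$ are then bounded by $1$, and the rest of Propositions 1–3 is unchanged. If $\nu\ge(d+1)\max(8,N)$, then $B\le e^6$. Every deterministic direct method therefore has worst-case error at least $s_0/(4B)\ge C_pN^{-p}$, where $C_p>0$ depends only on $p$.

This is the order in $N$ of the unaccelerated Taylor method [4, Theorem 5]. For $p=2$, an accelerated method in [4], which is not subject to our restrictions, attains order $N^{-3}$.

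## 6. Conclusions.

For one smooth convex function, exact line searches are enough for acceleration. For a maximum of many such functions they are not. Once $m$ and $n$ reach order $\kappa$, no deterministic choice of horizontal and vertical directions improves on order $\kappa$ steps within the class of direct methods. This holds even on problems with the convexity, uniqueness and strict complementarity assumed in [3]. Order $\sqrt\kappa$ is recovered by evaluating the functions at points that would have been rejected, as in [14], or by searching sets of dimension $m$.

The hard problems depend on the number of steps. They therefore do not exclude fast local convergence on a fixed problem.

Two questions remain open. First, for $n\ge m$ and $m$ growing more slowly than $\kappa$, our bounds do not match in general: Theorem 1 gives order $m\log(1+\kappa/m)$, while the barrier algorithm takes order $\sqrt{m\kappa}$. Second, Theorem 3 uses exponentially many functions, and we do not know whether polynomially many suffice against randomized methods.
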